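# Statistical Query Limits on Discovery from Lifted Screens

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifted screen delivers about $m$ random sequences to each cell and records their combined activity. With known sequence features, this can multiply the effective dataset size by $m$. We bound how much of that gain survives when the features must be discovered. We study statistical query learners on a uniform library of length-$L$ sequences over $q\ge3$ letters, with no prior knowledge of which positions or letters matter. For every on/off activity map, a learner doing $O(L^j)$ work gains at most a factor $O((9q)^j)$ over exact individual tests in detecting any signal ($q,j$ fixed, $L$ large). A single motif attains a gain of order $q^j$. A related barrier holds for all polynomial-time learners on an unknown library, under the partite planted clique conjecture. For motifs, correlating the molecules within a cell removes the barrier.

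## 1 Introduction

Active molecules are often rare, so most cells in a conventional screen report nothing. Weinstein et al. (2025) propose LIFT, which places many library sequences in each cell and leaves the learning algorithm to assign credit. Their analysis predicts an effective dataset size that grows linearly with the multiplicity of infection (MOI).

That analysis fixes the features in advance. The method, however, is meant to train networks that learn their own features. Can the linear gain be extended to that setting?

There is reason for doubt. Raising the MOI to $m$ makes an active cell about $m$ times more common. It also buries the active sequence among $m$ candidates. A learner that already has a strongly enriching feature can pick the sequence out. For a learner without one, the two effects may cancel.

We prove that they do cancel for statistical query learners, up to a factor set by the computing budget.

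**Overview and contributions.** Our main result converts a learner for lifted data into a detector for individual data (Theorem 5.1). It applies to *every* map on a uniform library with a bounded number of activity levels, after a random relabeling of positions and letters. If the number of queries, their precision and the MOI are polynomial in $L$, then lifting reduces the data needed to detect signal by only a constant factor. The comparison is with exact individual tests and polynomially many queries.

For a motif on $k$ positions, we give upper and lower bounds for full recovery (Theorem 5.2). Unlimited computation yields a gain of order $q^k$. When $L$ is large compared with $k$, each further factor of $q$ in gain costs roughly a factor of $qL$ in queries.

We then give a conditional lower bound beyond statistical queries (Proposition 5.3), and a change of experimental design that restores the linear gain for motifs (Proposition 5.4).

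## 2 Lifting with Unknown Features

Sequences lie in $[q]^L$, with $q\ge3$. The activity map $f$ takes $\ell\ge2$ distinct values and is otherwise arbitrary. Inner products and norms of functions on sequences use the uniform distribution.

A *frame* $\pi$ permutes the positions, and separately permutes the letters at each position. The true map is $f_\pi=f\circ\pi$ for a uniformly random frame. The learner may know the template $f$, but it does not know $\pi$.

Every function on sequences splits orthogonally into interactions of order $d=0,\dots,L$, by the Efron–Stein (epistasis) decomposition. The order-$d$ interactions span a space of dimension

$$N_d=\binom Ld(q-1)^d .$$

For $0\le j<L$, write $N_{>j}=\min_{j<d\le L}N_d$. Since $N_d$ is log-concave, $N_{>j}=\min\{N_{j+1},(q-1)^L\}$.

## 3 Related Work

With fixed features, lifting is compressed sensing with a sparse random matrix. Weinstein et al. (2025) bound its coherence. Abdalla (2022) gives matching bounds for sufficiently sparse Bernoulli designs, which also improve linearly with pool size. Both take the dictionary of features as given.

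Learning from pooled labels is studied as multiple-instance learning (Blum & Kalai, 1998) and as learning from label proportions. Busa-Fekete et al. (2025) obtain nearly optimal statistical rates. Brahmbhatt et al. (2023) give efficient algorithms for Gaussian halfspaces. Guruswami & Saket (2024) prove hardness for adversarial pools. We consider random pools, and compare two experiments for each individual map. We know of no earlier bound of this kind.

Statistical queries are due to Kearns (1998). We use the average-correlation argument of Feldman et al. (2017), and our motif lower bound follows their treatment of planted bicliques. Queries on several samples can be simulated by single-sample queries in some settings (Blum et al., 2003; Feldman & Ghazi, 2017). Those simulations lose a factor at least polynomial in the number of samples per query, so they do not exclude a linear gain.

Several other ingredients are established. Averaging over a symmetry group is a standard source of learning lower bounds (Abbe & Boix-Adserà, 2022; Latourelle-Vigeant & Misiakiewicz, 2026). The binary case of Lemma A.1 is the trace of the classical Krawtchouk expansion (Diaconis & Griffiths, 2012). Trading enumeration for signal strength goes back to Alon et al. (1998), and our clique reduction is in the style of Berthet & Rigollet (2013). The main new step is the extraction of a *bounded* single-molecule statistic from an arbitrary pooled query.

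Jakobsen & Weinstein (2026) extend lifting to iteratively designed mixtures. Proposition 5.4 is a simple nonadaptive design in that spirit. It uses the elimination decoder of group testing (Aldridge et al., 2019).

## 4 Screens and Learners

### 4.1 Experimental Design

*Lifted screen.* A cell receives $M\sim\mathrm{Poisson}(m)$ independent uniform sequences, where $m\ge1$. We observe the sequences and a readout $y$. The readout may be any random function of the histogram of their activities. This includes their exact sum, and their sum with Gaussian or negative binomial noise.

*Individual screen.* An exact individual test returns $(x,f_\pi(x))$ for uniform $x$.

*Shuffled control.* For either screen, the control law $P_0$ takes the readout from an independent set of sequences of the same size. It does not depend on $\pi$.

For $f\in\{0,1\}$, we call $\rho=\mathbb Ef$ the hit rate. A *gate* is a test on $y$ that passes a cell containing $s$ hits with probability $\gamma_s$, where $\gamma_0<\gamma_1\le\gamma_2\le\cdots$. For exact counts, the gate $y>0$ has $\gamma_0=0$ and $\gamma_1=1$. It also has $\gamma_0=0$ for negative binomial counts with mean proportional to $s$.

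### 4.2 Model of Training

**Definition 4.1 (Query at precision $n$).** The learner submits a function $\phi$ from one observation to $[0,1]$. It receives an arbitrary $v\ge0$ with

$$\big|\sqrt v-\sqrt{\mathbb E\phi}\big|\le n^{-1/2}.$$

This is the square-root form of the VSTAT oracle (Feldman, 2017). The precision $n$ plays the role of dataset size. Indeed, an empirical frequency $\hat p$ from $n'$ cells satisfies (Okamoto, 1958)

$$\Pr\big(|\sqrt{\hat p}-\sqrt p|>n^{-1/2}\big)\le2e^{-n'/n}.\tag{1}$$

A query may be any function of a whole cell, such as a rescaled coordinate of a loss gradient. Learners may be adaptive and randomized, and must succeed for all valid answers.

**Definition 4.2 (Discovery).** A learner *detects* $f$ if it distinguishes the screen for $f_\pi$ from its shuffled control, with success probability at least $2/3$ in each case. It *discovers signal* if it either detects $f$, or outputs with probability at least $2/3$ a predictor whose correlation with $f_\pi$ is at least $2/\sqrt L$.

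## 5 Theory

### 5.1 Reduction to Individual Tests

Define the *work* of a lifted learner making $Q$ queries at precision $n\ge1$ as

$$T=Qn\,(m^{\ell-1}+\log n).$$

For on/off maps, this is essentially the cost of evaluating $Q$ statistics on $n$ cells of $m$ molecules.

**Theorem 5.1 (A cap for every map).** *There is a constant $C$, depending only on $\ell$, with the following property. Consider any $f$ with $\ell$ values, any MOI and any readout. Suppose a lifted learner discovers signal at precision $n$ with work $T$, and suppose $N_{>j}\ge CT$. Then $f$ can be detected from exact individual tests, using at most $CT$ nonadaptive queries at precision*

$$C\,(9q)^j\,n .$$

*If $f\in\{0,1\}$ and $\rho\le1/2$, gated individual tests also suffice, with the precision multiplied by $(1+\gamma_0/\rho)/(\gamma_1-\gamma_0)^2$.*

The proof is in Appendix B. Fix $q$, $\ell$ and $j$. If $T=O(L^j)$, the condition on $N_{>j}$ holds for all large $L$. The gain is then at most $C(9q)^j$, however rare the hits are. The MOI enters only through the work. For on/off maps with the negative binomial readout above, the cap holds with the same noise in both experiments, up to the factor $\gamma_1^{-2}$.

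The proof first shows that a useful pooled query yields a useful single-molecule statistic. That statistic might be concentrated on sequences too rare for individual tests to see, which is where lifting could help. But a learner with limited work can only align with low-order interactions, and these cannot be sharply concentrated.

### 5.2 Efficiency Gain for Motifs

The simulations of Weinstein et al. (2025) build activity from position-specific motifs. We take the simplest case. A *$k$-motif* requires specified letters at $k$ specified positions, and $f$ is its indicator, so $\rho=q^{-k}$. A random frame makes the motif uniformly random.

Individual tests need precision of order $1/\rho$. The queries $\mathbf 1[y=1,x_i=a]$ recover the motif at that precision. Conversely, the screen and its control are within total variation $2\rho$. So control answers are always valid when $n\le1/(2\rho)$.

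**Theorem 5.2 (Exchange rate).** *Let $f$ be a $k$-motif and let $1\le j\le k$.*

*(a) Suppose $m\le1/(2\rho)$ and the readout has a gate. Then $\binom Ljq^j$ nonadaptive queries detect and exactly recover the motif at precision*

$$n=\frac{C\,(1+\gamma_0/(m\rho))}{(\gamma_1-\gamma_0)^2}\cdot\frac1{\rho\min\{m,q^j\}},$$

*where $C$ is universal. The same procedure succeeds with probability at least $1-1/L$ on $O(nj\log(qL))$ actual cells.*

*(b) Consider any MOI and any readout, and suppose $n\le1/(4\rho\min\{m,q^j\})$. If a learner makes $Q$ queries and outputs one position, that position belongs to the motif with probability at most*

$$\frac kL+\frac Q{q^j}\left[2\Big(\frac{k^2}L\Big)^{j+1}+\frac m{\binom Lk}\right].$$

The proof is in Appendix C. With exact counts and $L$ large compared with $k$, an order-$j$ search gains a factor of order $\min\{m,q^j\}$ for $m\le1/(2\rho)$. The gain follows the MOI until $m\approx q^j$, then stops growing.

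For example, fix $q$ and take $k=\lceil\log_qL\rceil$, so the hit rate is of order $1/L$. With $j=k$ and $m=1/(2\rho)$, part (a) needs constant precision, or $O(\log^2L)$ cells. But if $Q,m\le L^c$, part (b) with $j=\lceil c\rceil$ shows that precision $\Omega(L)$ is necessary. That is the same order as individual testing.

The motif also shows that Theorem 5.1 is nearly sharp. Take exact counts, $k=j+1$ and $m=q^j$. Then part (a) has work $O(L^j)$ for fixed $q,j$, and gain of order $q^j$. So the base $9q$ cannot be replaced by anything below $q$.

### 5.3 Beyond Statistical Queries

In the *partite planted clique* problem, $KB$ vertices are divided into $K$ known parts of size $B$. The graph is either uniformly random, or additionally has a clique on one uniformly chosen vertex from each part. Brennan & Bresler (2020) conjecture that every randomized polynomial-time test has vanishing advantage when $K=o(B)$.

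For this subsection only, the library is unknown. Let $1/\rho$ be a large integer, $k=\lceil3\log_2(1/\rho)\rceil$ and $L=k/\rho$. Let $S$ be a random set of $k$ positions, and let $f$ indicate that all of them carry letter 1. The library draws a uniform sequence from $\{1,2\}^L$ and, with probability $\rho$, overwrites $S$ with ones.

**Proposition 5.3.** *Assume the partite planted clique conjecture, and fix $\eta\in(0,1)$. Suppose $m\le1/\rho$ and counts are exact. As $\rho\to0$, no polynomial-time learner given at most $\rho^{-1+\eta}$ cells outputs, with probability $0.9$, a polynomial-time predictor with error at most $\rho/4$ on this library. Exhaustive search succeeds with $O(\log^2(1/\rho))$ cells at $m=1/\rho$.*

The proof is in Appendix D.

### 5.4 Restoring the Gain

The lower bounds rely on independence between the molecules in a cell. Suppose instead that each cell draws from its own known sublibrary. Independently at each position, with probability $1/k$, restrict the alphabet to $\lfloor q/2\rfloor$ random letters. Draw the cell's molecules uniformly subject to these restrictions. Each molecule is still marginally uniform.

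**Proposition 5.4.** *Let $f$ be a $k$-motif with $k\ge2$. Suppose $m\le1/\rho$ and the readout has a gate with $\gamma_0=0$. Under this design,*

$$n\ge\frac{32\,k\log(qL/\delta)}{\gamma_1m\rho}$$

*cells suffice to recover the motif with probability $1-\delta$, in time $O(nqL)$.*

The proof is in Appendix E. The linear dependence on MOI now extends to $m=1/\rho$, with no search.

## 6 Discussion

For statistical query learners without prior knowledge of the features, the value of independent pooling for discovery is limited by computation. For motifs, a small amount of shared structure within each cell can replace that computation.

**Limitations and assumptions.** Theorem 5.1 concerns the first signal. It does not limit the gain in refining a model once an enriching feature is known. Its individual-test detector depends on the template, and may use more queries than the lifted learner. When individual tests have many false positives, lifting can gain further by overcoming noise.

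Statistical queries do not capture every algorithm. Proposition 5.3 covers all efficient learners, but it is conditional and uses a library that depends on the target. The bounds are most informative for long sequences. They do not conflict with gains observed on short antibody loops at modest MOI.

**Future directions.** It remains open whether $9q$ can be reduced to $q$. It would also be useful to extend Theorem 5.1 to structured generative libraries, which lack the symmetry used here.

## A Three Lemmas

For lower bounds, we may assume that the readout is the full activity histogram $h$. Averaging a query over the readout noise gives a $[0,1]$-valued query with the same expectations under both the screen and its control.

Let $\rho_a>0$ be the probability of activity level $a$, and put

$$u_{\pi,a}=\frac{\mathbf 1[f_\pi=a]-\rho_a}{\sqrt{\rho_a}}.$$

These functions have mean zero and norm at most one. Let $h_\pi(X)$ be the histogram of $f_\pi$ on a cell's sequences $X$. The likelihood ratio against the control is

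$$D_\pi=\frac{\mathbf 1[h=h_\pi(X)]}{P_0(h\mid M)}.$$

Define $\kappa(\pi,\pi')=\mathbb E_0[(D_\pi-1)(D_{\pi'}-1)]$.

For two frames, let $R_{ab}=\langle u_{\pi,a},u_{\pi',b}\rangle$. Both $R$ and $R^\top$ annihilate the unit vector $e=(\sqrt{\rho_a})_a$. Let $r_1,\dots,r_{\ell-1}$ be the eigenvalues of $R$ on $e^\perp$. Let $H_t$ be the sum of all degree-$t$ monomials in these eigenvalues.

**Lemma A.1 (Pooled correlations).** *We have $\kappa(\pi,\pi')=\mathbb E\sum_{t=1}^MH_t$. Consequently,*

$$\kappa\le(1-\exp(-m))\operatorname{tr}R+2\ell\|R\|_F^2+\mathbb E[(M+1)^{\ell-1}]\;\mathbf 1\Big[\max_{a,b}|R_{ab}|>\tfrac1{2\ell^{3/2}}\Big].\tag{2}$$

*For $\ell=2$, we have $\kappa=\mathbb E\sum_{t=1}^Mr^t$, where $r$ is the correlation of $f_\pi$ and $f_{\pi'}$.*

*Proof.* The matrix $G=R+ee^\top$ has entries $\Pr(f_\pi=a,f_{\pi'}=b)/\sqrt{\rho_a\rho_b}$. Its eigenvalues are $1,r_1,\dots,r_{\ell-1}$. Cauchy–Schwarz gives $\|G\|_{\mathrm{op}}\le1$, so $|r_i|\le1$.

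Condition on $M$. Let $v_h\in(\mathbb R^\ell)^{\otimes M}$ be the normalized indicator of the words with histogram $h$. These vectors form an orthonormal basis of the symmetric tensors. Hence

$$\mathbb E_0[D_\pi D_{\pi'}\mid M]=\sum_h\frac{\Pr(h_\pi=h_{\pi'}=h\mid M)}{P_0(h\mid M)}=\sum_h\langle v_h,G^{\otimes M}v_h\rangle .$$

The right side is the trace of the $M$th symmetric power of $G$, which is $\sum_{t=0}^MH_t$. Subtracting one proves the identity.

For (2), note that $H_1=\operatorname{tr}R$ and $|H_t|\le z^t$, where $z=\sum_i|r_i|\le\sqrt\ell\,\|R\|_F$. If the indicator vanishes, then $z\le1/2$, and the terms with $t\ge2$ sum to at most $2z^2$. Otherwise, those terms contain at most $(M+1)^{\ell-1}$ monomials, each of modulus at most one. ∎

Say that a query *reveals* $\pi$ if its control mean is an invalid answer for $f_\pi$.

**Lemma A.2 (Revealing queries).** *If a query reveals a fraction $2\alpha>0$ of all frames, there is a set $\mathcal A$ of frames, of probability at least $\alpha$, with*

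$$\mathbb E_{\pi,\pi'\in\mathcal A}\,\kappa(\pi,\pi')\ge1/n .$$

*Proof.* Let $p_0=\mathbb E_0\phi$. By absolute continuity, $p_0>0$. Every revealed frame has $|\mathbb E_\pi\phi-p_0|>\sqrt{p_0/n}$. Let $\mathcal A$ consist of the revealed frames with the more common sign of this difference. Since $\mathbb E_0\phi^2\le p_0$, Cauchy–Schwarz gives

$$p_0/n\le\big(\mathbb E_0[\phi\;\mathbb E_{\pi\in\mathcal A}(D_\pi-1)]\big)^2\le p_0\,\mathbb E_{\pi,\pi'\in\mathcal A}\,\kappa .\qquad∎$$

We use an oracle that returns the control mean whenever it is valid. The learner's *control run* is its execution when every answer is the control mean. This run is independent of $\pi$. The true run agrees with it unless one of its $Q$ queries reveals $\pi$.

**Lemma A.3 (Random frames).** *If $\psi$ has only interactions of order above $j$, then for every $u$,*

$$\mathbb E_\pi\langle\psi,u\circ\pi\rangle^2\le\|\psi\|^2\|u\|^2/N_{>j}.$$

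*Proof.* For a random permutation $\sigma$ of $[q]$ and mean-zero functions $v,v'$ on $[q]$, we have $\mathbb E[\sigma v]=0$. Also, $\mathbb E[\sigma v\otimes\sigma v']$ is $\langle v,v'\rangle/(q-1)$ times the projection onto mean-zero functions.

Write $u=\sum_Uu_U$, where $u_U$ is the interaction among the positions in $U$. Let $\Pi_U$ be the corresponding projection. Applying the preceding identities at each position, the average of $u\otimes u$ over letter permutations is $\sum_U\|u_U\|^2\Pi_U/(q-1)^{|U|}$. Averaging over position permutations then gives $\sum_d\|u_d\|^2\Pi_d/N_d$, where the subscript $d$ collects all sets of size $d$. Evaluate this quadratic form at $\psi$. ∎

## B Proof of Theorem 5.1

Constants $C_1,C_2$ depend only on $\ell$. Define

$$\mu(\epsilon)=\max_{a,\ \|\psi\|\le1}\ \Pr_\pi\big(|\langle\psi,u_{\pi,a}\rangle|\ge\epsilon\big).$$

This function is nonincreasing and vanishes for $\epsilon>1$. Put

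$$\epsilon_0=(6\ell^3n)^{-1/2},\qquad\epsilon_i=2^i\epsilon_0,\qquad W=\max_{i\ge0}\epsilon_i^2\mu(\epsilon_i).$$

Then

$$\mu(\epsilon)\le4W/\epsilon^2\quad\text{for all }\epsilon\ge\epsilon_0.\tag{3}$$

**Step 1: Discovery forces $W$ to be large.** The control run contains a revealing query with probability at least $1/3$. For detection, this follows from the two success probabilities. For prediction, apply Lemma A.3 to the centered output of the control run. Since $N_{>0}\ge2L$, its correlation with $f_\pi$ reaches $2/\sqrt L$ with probability at most $1/8$.

Some query therefore reveals a fraction at least $1/(3Q)$ of the frames. Lemma A.2 gives a set $\mathcal A$ of probability $\alpha\ge1/(6Q)$ on which the average of $\kappa$ is at least $1/n$.

For every level $a$ and every $\|\psi\|\le1$, (3) gives

$$\mathbb E_{\pi\in\mathcal A}\langle\psi,u_{\pi,a}\rangle^2\le\epsilon_0^2+\frac1\alpha\int_{\epsilon_0}^12\epsilon\,\mu(\epsilon)\,d\epsilon\le V:=\epsilon_0^2+\frac{8W}\alpha\log\frac1{\epsilon_0}.$$

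We now average the three terms of (2) over $\mathcal A\times\mathcal A$.

- Taking $\psi$ along $\mathbb E_{\mathcal A}u_{\pi,a}$ gives $\mathbb E\operatorname{tr}R=\sum_a\|\mathbb E_{\mathcal A}u_{\pi,a}\|^2\le\ell V$.
- Taking $\psi=u_{\pi',b}$ for each fixed $\pi'$ gives $\mathbb E\|R\|_F^2\le\ell^2V$.
- Since $1/(2\ell^{3/2})\ge\epsilon_0$, (3) and a union bound show that the indicator has mean at most $16\ell^5W/\alpha$.

The first two terms of (2) contribute at most $3\ell^3V$, and $3\ell^3\epsilon_0^2=1/(2n)$. Also $\mathbb E(M+1)^{\ell-1}=O_\ell(m^{\ell-1})$ for $m\ge1$. Thus

$$\frac1n\le\frac1{2n}+C_1\frac W\alpha\,(m^{\ell-1}+\log n),$$

and so $W\ge1/(C_2T)$. Taking $C\ge64C_2$, the hypothesis of the theorem gives

$$N_{>j}\ge64/W.\tag{4}$$

**Step 2: Extract a bounded statistic.** Let $\epsilon=\epsilon_i$ attain $W$, and write $\mu=\mu(\epsilon)$. Since $W>0$, we have $\epsilon\le1$ and $\mu\ge W$. Maximality gives

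$$\mu(2\epsilon)\le\mu/4.\tag{5}$$

Let $a$ and $\psi$ attain $\mu(\epsilon)$. Split $\psi=\psi_{\le j}+\psi_{>j}$ by interaction order.

We use hypercontractivity on $[q]^L$: every $g$ of order at most $j$ satisfies $\mathbb Eg^4\le(9q)^j(\mathbb Eg^2)^2$ (O'Donnell, 2014, Theorem 10.21).

Set $\Lambda=2(9q)^{j/2}$. Let $b$ be $\psi_{\le j}$ clipped to $[-\Lambda,\Lambda]$, and let $w=\psi_{\le j}-b$. Because $(|z|-\Lambda)_+\le z^2/(4\Lambda)$, hypercontractivity gives $\|w\|\le1/8$. Applying the definition of $\mu$ to $8w$, and then (5),

$$\Pr_\pi\big(|\langle w,u_{\pi,a}\rangle|\ge\epsilon/4\big)\le\mu(2\epsilon)\le\mu/4.$$

Lemma A.3, Markov's inequality and (4) give

$$\Pr_\pi\big(|\langle\psi_{>j},u_{\pi,a}\rangle|\ge\epsilon/4\big)\le\frac{16}{\epsilon^2N_{>j}}\le\mu/4.$$

Since $b=\psi-w-\psi_{>j}$, we conclude that

$$\Pr_\pi\big(|\langle b,u_{\pi,a}\rangle|\ge\epsilon_0/2\big)\ge\mu/2\ge W/2.\tag{6}$$

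**Step 3: Test individually.** Draw $\lceil4/W\rceil$ independent uniform frames $\sigma$. For each, ask

$$\phi_\sigma(x,y)=\mathbf 1[y=a]\,\frac{1+b(\sigma x)/\Lambda}2 .$$

Its true and control means are both at most $\rho_a$. Their difference is

$$\frac{\sqrt{\rho_a}}{2\Lambda}\,\langle b,u_{\pi\sigma^{-1},a}\rangle .$$

For every $\pi$, the frame $\pi\sigma^{-1}$ is uniform. By (6), with probability at least $1-\exp(-2)>2/3$, the square roots of the two means differ by at least $\epsilon_0/(8\Lambda)$ for some query.

Take any precision

$$n'>256\Lambda^2/\epsilon_0^2=6144\,\ell^3(9q)^jn.$$

The difference then exceeds $2/\sqrt{n'}$. Report signal if some answer is invalid for the control. This rule never errs on the control, and succeeds on the screen with probability above $2/3$. Enlarging $C$ proves the first claim.

For $f\in\{0,1\}$, we have $u_{\pi,0}=-\sqrt{\rho/(1-\rho)}\,u_{\pi,1}$. So when $\rho\le1/2$, (6) holds with $a=1$. Replace $\mathbf 1[y=a]$ by the gate. The difference of means is multiplied by $\gamma_1-\gamma_0$, and both means are at most $\gamma_0+\rho$. This proves the second claim. ∎

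## C Proof of Theorem 5.2

**Part (a).** Put $\lambda=m\rho\le1/2$ and $\nu=mq^{-j}\ge\lambda$. For each $j$-motif $c$, query the event that the cell passes the gate and contains more than $\nu$ molecules matching $c$.

Let $\beta$ be the probability that a hit matches $c$. It is $1$ if $c$ is part of the true motif, and at most $1/q$ otherwise. The shuffled control corresponds to $\beta=q^{-j}$.

Let $Z_1,Z_2,Z_3$ count the matching hits, the other hits, and the matching non-hits. They are independent Poisson variables with means $\lambda\beta$, $\lambda(1-\beta)$ and $\nu-\lambda\beta$. The query has mean

$$p(\beta)=\mathbb E\big[\gamma_{Z_1+Z_2}\,\mathbf 1[Z_1+Z_3>\nu]\big].$$

Differentiating with respect to a Poisson mean takes a forward difference. Combining the three derivatives gives

$$p'(\beta)=\lambda\,\mathbb E\big[(\gamma_{Z_1+Z_2+1}-\gamma_{Z_1+Z_2})\,\mathbf 1[Z_1+Z_3=\lfloor\nu\rfloor]\big]\ge\lambda(\gamma_1-\gamma_0)\,e^{-\lambda}\Pr(Z_3=\lfloor\nu\rfloor).$$

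If $\nu<1$, the last probability is at least $e^{-1}$. Otherwise put $z=\lfloor\nu\rfloor$ and $\nu'=\nu-\lambda\beta$, so that $\nu'\ge1/2$ and $|\nu'-z|\le1$. The inequalities $z!\le e\sqrt z\,(z/e)^z$ and $\log t\ge1-1/t$ give

$$\Pr(Z_3=z)\ge\frac{e^{-(\nu'-z)^2/\nu'}}{e\sqrt z}\ge\frac{e^{-3}}{\sqrt z}.$$

So $p$ is increasing, and $p(1)\le\gamma_0+\lambda$. For a universal $c_0>0$, it follows that

$$\Big(\sqrt{p(1)}-\sqrt{p(1/2)}\Big)^2\ge\frac{(p(1)-p(1/2))^2}{4p(1)}\ge c_0\,\frac{(\gamma_1-\gamma_0)^2}{1+\gamma_0/\lambda}\cdot\frac\lambda{1+\nu}.$$

We also have $\lambda/(1+\nu)\ge\rho\min\{m,q^j\}/2$. At the stated precision, the two square roots therefore differ by more than $2/\sqrt n$.

Thresholding at their midpoint accepts exactly the submotifs of the truth, whose union is the motif. It accepts nothing under the control. The claim about actual cells follows from (1) and a union bound.

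**Part (b).** First suppose $m\le q^j$. A cell contains a hit with probability at most $m\rho\le1/n$. So every query mean is within $1/n$ of its mean for the all-inactive map. That mean is always a valid answer. The output is then independent of the motif, and succeeds with probability $k/L$.

Now suppose $m>q^j$. Consider two motifs sharing $J$ positions, and apply the binary case of Lemma A.1.

- If they conflict at a shared position, then $-1\le r<0$, so $\kappa\le0$.
- If they are compatible and distinct, then $0\le r=\rho(q^J-1)/(1-\rho)\le\rho q^J\le1/2$. So $\kappa\le2\rho q^J$.
- If they are equal, then $\kappa=m$.

Fix one motif and draw the other uniformly. Given $J$, they are compatible with probability $q^{-J}$. They are equal with probability $\rho/\binom Lk$. Moreover,

$$\Pr(J>j)\le\binom k{j+1}(k/L)^{j+1}\le(k^2/L)^{j+1}.$$

Let $\Delta$ denote the bracket in the statement of the theorem. For any set $\mathcal A$ of probability $\alpha$, these bounds give

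$$\mathbb E_{\mathcal A\times\mathcal A}\,\kappa\le2\rho q^j+\rho\Delta/\alpha .$$

For the set supplied by Lemma A.2, the left side is at least $1/n\ge4\rho q^j$. Hence $2\alpha\le\Delta/q^j$, and each query reveals at most a fraction $\Delta/q^j$ of the frames. The control run succeeds with probability $k/L$. A union bound over its queries completes the proof. ∎

## D Proof of Proposition 5.3

Suppose such a learner exists, using $n\le\rho^{-1+\eta}$ cells. Set

$$B=\left\lfloor\frac{\max\{m,\rho^{-\eta/2}\}}{2k}\right\rfloor,\qquad K=k+1+\lceil B\rho^{\eta/4}\rceil .$$

Then $K=o(B)$, $kB\le L$, and $1/\rho$ is polynomial in $B$. Take a graph with $K$ parts of size $B$.

*Build sequences.* The vertices in the first $k$ parts serve as positions. Each other vertex gives a sequence, with letter 1 for an edge and letter 2 for a non-edge. Pad to length $L$ with independent uniform letters from $\{1,2\}$. Apply one common random permutation of the positions.

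In the planted case, the clique vertices in the first $k$ parts define $S$. Given $S$, each remaining part independently supplies one overwritten sequence and $B-1$ uniform sequences. Hold one part out.

*Build cells.* For each cell, draw $M\sim\mathrm{Poisson}(m)$ and $y\sim\mathrm{Binomial}(M,\rho)$. Combine $y$ unused parts with $M-yB$ fresh uniform sequences. Shuffle them and report count $y$.

This construction is possible with probability $1-o(1)$. If $m\le\rho^{-\eta/2}$, the expected total count is $o(1)$. Otherwise, Poisson tail bounds give $M\ge m/2$ and $y\le k$ in every cell, except with probability at most $n(e^{-m/8}+1/k!)=o(1)$. Then $yB\le M$. The expected total count is at most $m\rho^\eta\le4kB\rho^\eta$, so Markov's inequality shows that enough parts are available. If the construction fails, guess at random.

In the planted case, the cells have the correct law unless a uniform sequence is accidentally a hit. This has probability at most $nm2^{-k}\le\rho$.

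*Test the predictor.* Run the learner, enforcing its time bound. Let $I$ indicate that its predictor accepts some sequence in the held-out part. Let $I'$ indicate the same for $B$ fresh uniform sequences. For a uniformly random graph, $\mathbb E(I-I')=0$.

In the planted case, a successful predictor accepts an overwritten sequence with probability at least $3/4$. It accepts a uniform sequence with probability at most $\rho/(4(1-\rho))+2^{-k}\le\rho$. Since $B\rho\to0$,

$$\mathbb E(I-I')\ge0.9\cdot\tfrac34-0.1-o(1)>\tfrac12 .$$

Reporting a clique with probability $(1+I-I')/2$ therefore has advantage at least $1/4$. This contradicts the conjecture.

*Exhaustive search.* Take $m=1/\rho$ and a wrong $k$-set $S'$. With probability at least $(1-o(1))/(2e)$, a cell contains exactly one overwritten sequence and no sequence matching $S'$. Such a cell refutes $S'$. A union bound shows that $O(k\log L)=O(\log^2(1/\rho))$ cells refute every wrong set with high probability. ∎

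## E Proof of Proposition 5.4

Start with all $qL$ position–letter pairs. Whenever a cell passes the gate, delete every pair excluded from its sublibrary. Since $\gamma_0=0$, that cell contains a hit, so no pair of the motif is ever deleted.

Fix a pair $(i,a)$ outside the motif. With probability at least $1/(4k)$, position $i$ is restricted so as to exclude $a$ and retain the motif's letter there, if it has one. Independently, all other motif positions are unrestricted with probability at least $(1-1/k)^k\ge1/4$.

On these events, the sublibrary has hit rate at least $\rho$. The cell then passes the gate with probability at least $\gamma_1(1-e^{-m\rho})\ge\gamma_1m\rho/2$.

Each cell therefore deletes $(i,a)$ with probability at least $\gamma_1m\rho/(32k)$. A union bound over the $qL$ pairs completes the proof. ∎
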